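\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\Sy}{\mathcal S}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\grd}{\operatorname{grd}}
\newcommand{\dom}{\operatorname{dom}}

\title{Symbolic Models for Saturated Non-Horn Clause Sets:\\ Integer Octagons, Guarded Clauses and Krom Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bromberger, Leutgeb and Weidenbach compute a model defined by linear arithmetic formulas from a finite saturated set of constrained Horn clauses without the empty clause. We extend their theorem to three classes of non-Horn clause sets. Over the integers with octagonal constraints, the clauses may be arbitrary. With general linear constraints over the integers, rationals or reals, we allow predicates whose clauses are guarded, or have at most two literals with the greatest predicate. Predicates that occur in Horn fashion are saturated as before. For the others we require resolution on all literals with the greatest predicate, with a subsumption-like redundancy criterion. We show that the unchanged calculus does not suffice, already for guarded clauses.
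\end{abstract}

\section{Introduction}

Function-free clauses with linear arithmetic constraints are a common language for verification conditions. If a prover saturates such a set without refuting it, we learn that a model exists. To find out why the proof failed, we want a model that answers queries. A \emph{symbolic} model does so: it gives one linear arithmetic formula for each predicate.

Bromberger, Leutgeb and Weidenbach~\cite{BLW} compute a symbolic model from every finite Horn clause set that is saturated under ordered resolution and lacks the empty clause. Their order is based on a precedence of the predicates. They pose the relaxation of the Horn restriction as a challenge, and locate the difficulty in clauses with several maximal literals of one predicate.

We treat such clauses in three cases (Theorem~\ref{thm:main}). Over the integers with \emph{octagonal} constraints $\pm x\pm y\le c$, we drop the Horn restriction entirely. Arities and clause lengths are arbitrary, and the fragment still expresses two-counter machines. With general linear constraints over $\Z$, $\Q$ or $\R$, we allow two new kinds of predicates $P$. In the clauses whose greatest predicate is $P$, either the arguments of one $P$-literal determine those of the others by affine maps (\emph{guarded}), or there are at most two $P$-literals (\emph{Krom}). Literals with smaller predicates are unrestricted.

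Our notion of saturation includes that of~\cite{BLW} on Horn sets, so their theorem is a special case. At the new kinds of predicates it requires more: resolution on all $P$-literals regardless of sign, and a redundancy criterion close to subsumption. Some change is unavoidable. Example~\ref{ex:no} is guarded, satisfiable and saturated in the sense of~\cite{BLW}, yet has no symbolic model. We do not settle whether our saturation yields symbolic models outside the three cases. Proposition~\ref{prop:top} gives a weaker result there.

The other model constructions from saturations that we know do not cover these classes. Weiser, Esen and R\"ummer~\cite{WER} treat Horn clauses under forward and backward resolution. Janota, Rawson and Schulz~\cite{JRS} treat equations and evaluate ground queries. Without saturation, uniform models are known for weaker constraint languages, such as simple integer bounds and comparisons~\cite{HVW}. Over $(\Q,<)$, Klin et al.~\cite{KKOT} obtain definable solutions from Ramsey theory.

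The construction of~\cite{BLW} lifts the production operator of Bachmair and Ganzinger~\cite{BG}, which builds minimal models. Beyond Horn clauses, there may be symbolic models while no minimal model is symbolic (Example~\ref{ex:no}). We start instead from the backtrack-free property of sets closed under resolution, familiar from directional resolution~\cite{DR}. For local translation-invariant constraints, this is topological strong spatial mixing, from which Brice\~no derives periodic solutions~\cite{Bri}. Our main tool says that with only two values, true and false, there is even a \emph{constant} solution (Lemma~\ref{lem:line}). We use it to solve the clauses near each complete type, and then patch the pieces together. Three further ideas are borrowed: the use of Ramsey's theorem as in~\cite{KKOT}, the treatment of fixed points first as in marker arguments~\cite{Kri,Mey}, and the definable linear orders of Ramakrishnan and Steinhorn~\cite{RS}.

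Section~\ref{sec:prelim} fixes notation and defines saturation. Section~\ref{sec:model} gives the construction and its proof. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Bernays--Sch\"onfinkel Clauses with Linear Arithmetic}

The universe $\U$ is $\Z$, $\Q$ or $\R$. LA denotes the decidable first-order theory of $(\U,+,<,0,1)$. A set is \emph{definable} if an LA formula without parameters defines it.

A \emph{constrained clause} $\Lambda\,\|\,C$ stands for the universal closure of $\Lambda\to C$. Here $\Lambda$ is a conjunction of LA atoms, and $C$ is a disjunction of literals with uninterpreted predicates. The arguments of these literals are variables. In examples we also write terms, which abbreviate equations in $\Lambda$. An \emph{instance} is a ground instance over $\U$ whose constraint is true, and $\grd(N)$ is the set of instances of clauses in $N$. We write $\square\notin N$ if every instance has a literal with an uninterpreted predicate. A \emph{symbolic interpretation} gives a defining LA formula for each predicate.

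A formula is \emph{octagonal} if each of its atoms compares $\pm x$ or $\pm x\pm y$ with an integer. Over $\Z$, every octagonal formula has a quantifier-free octagonal equivalent. Indeed, after replacing $\pm2x\le c$ by $\pm x\le\lfloor c/2\rfloor$, all coefficients are $\pm1$, so Fourier--Motzkin elimination is exact.

\subsection{Ordering, Redundancy and Saturation}

Fix a finite clause set $N$ and a total order $\prec$ on its predicates. Let $N_P$ be the set of clauses whose greatest predicate is $P$. Let $N^{\prec P}$ be the set of clauses all of whose predicates are smaller than $P$, and let $N^{\preceq P}=N^{\prec P}\cup N_P$.

\begin{definition}[Kinds of Predicates]
A predicate $P$ is
\begin{itemize}
\item \emph{definite} if every clause of $N_P$ without a negative $P$-literal has exactly one $P$-literal;
\item \emph{Krom} if every clause of $N_P$ has at most two $P$-literals;
\item \emph{guarded} if every $\Lambda\,\|\,C\in N_P$ has a literal $[\neg]P(\vec y)$ such that, for each literal $[\neg]P(\vec z)$ of $C$, the constraint $\Lambda$ entails $\vec z=f(\vec y)$ for some rational affine map $f$.
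\end{itemize}
\end{definition}

\begin{definition}[Saturation]\label{def:sat}
$N$ is \emph{saturated} if one of the following holds at each predicate $P$.
\begin{itemize}
\item[(S1)] Let $C,D\in\grd(N_P)$, and let $A$ be a $P$-atom with $A\in C$ and $\neg A\in D$. Let $R$ consist of the literals of $C$ other than $A$ and those of $D$ other than $\neg A$. Then $R$ is entailed by the instances in $\grd(N^{\preceq P})$ all of whose $P$-literals occur in $R$.
\item[(S2)] $P$ is definite, and $\grd(N^{\preceq P})$ has a well-founded order with the following property. Let $C'\lor A$ and $D=D'\lor\neg A$ be in $\grd(N_P)$, where $A$ is a $P$-atom and $P$ does not occur in $C'$. Then $C'\lor D'$ is entailed by the instances smaller than $D$.
\end{itemize}
\end{definition}

Condition (S1) holds if $N$ is closed, up to tautologies and subsumption, under resolution with built-in factoring on the literals with the greatest predicate.

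A Horn set that is saturated in the sense of~\cite{BLW} satisfies (S2) at every predicate. Their literal order compares predicates first, and puts all negative $P$-literals above all positive ones. Clauses are compared as multisets. A literal is eligible for resolution if it is maximal in some grounding. Since all arguments are variables, every negative $P$-literal of a clause in $N_P$ is eligible. So $C'\lor D'$ is an instance of a resolvent, which is in $N$ or redundant. This instance is smaller than $D$, and (S2) follows.

\subsection{Patterns and Types}

A \emph{pattern} on a set $V$ is a partial function $V\to\{0,1\}$, viewed as a set of pairs. Its \emph{points} are the elements of its domain. A \emph{system} $\C$ on $V$ is a set of patterns, called \emph{nogoods}, whose sizes are bounded by some number $k$. A pattern is \emph{consistent} if it contains no nogood. A \emph{solution} is a consistent pattern with domain $V$.

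\begin{definition}[Extensible System]
A system is \emph{extensible} if the empty pattern is consistent and every consistent pattern extends consistently to any further point.
\end{definition}

By Zorn's lemma, every consistent pattern of an extensible system is contained in a solution. For a consistent pattern $\tau$ and $W\subseteq V\setminus\dom\tau$, put
\[
\C[\tau,W]=\{H|_W : H\in\C,\ H|_{V\setminus W}\subseteq\tau\}.
\]
A pattern on $W$ is consistent for this system iff its union with $\tau$ is consistent for $\C$. Hence $\C[\tau,W]$ is extensible if $\C$ is. We call $\C[\emptyset,W]$ the restriction to $W$.

A system on a definable set $V\subseteq\U^n$ is \emph{definable} if, for all $b_1,\dots,b_k\in\{0,1\}$, the relation ``$\{(a_1,b_1),\dots,(a_k,b_k)\}$ is a nogood'' is definable. Repetitions among the $a_i$ are allowed. \emph{Octagonal} systems are defined in the same way. Both classes are closed under $\C[\tau,W]$ for definable, respectively octagonal, $\tau$ and $W$.

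If extensibility fails at a point, two nogoods witness this. So it suffices to test patterns of size at most $2k$, and extensibility is a first-order property. The formulas of an extensible system therefore define an extensible system in every elementary extension of $\U$.

A \emph{type} on $V$ is an ultrafilter of definable subsets of $V$. For octagonal systems we use octagonal subsets only. The types form a compact space, in which the types containing a given set form a clopen set.

\section{Model Construction}\label{sec:model}

We interpret the predicates in increasing order. Let $P$ be a predicate of arity $n$, and let $\Sy$ be a symbolic interpretation of the smaller predicates with $\Sy\models N^{\prec P}$. We call literals with a predicate smaller than $P$ \emph{lower} literals.

\begin{definition}[Residual System]
Consider the instances in $\grd(N_P)$ whose lower literals are false in $\Sy$ and which have no complementary $P$-literals. Each gives a nogood on $\U^n$, consisting of $(a,0)$ for each of its literals $P(a)$ and $(a,1)$ for each of its literals $\neg P(a)$. These nogoods form the \emph{residual system} $\C_P$.
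\end{definition}

The solutions of $\C_P$ are the interpretations of $P$ that extend $\Sy$ to a model of $N^{\preceq P}$. The system is definable, and it is octagonal if $N$ and $\Sy$ are.

\begin{definition}[Model Construction]\label{def:constr}
First try the production formula of~\cite{BLW}: make $P(a)$ true iff some instance $C'\lor P(a)$ has only lower literals in $C'$, all false in $\Sy$. If this is not a solution of $\C_P$, take the first formula in a fixed enumeration that defines one. If $\U=\Z$ and $N$ is octagonal, enumerate only octagonal formulas.
\end{definition}

The production formula is a finite disjunction of existentially quantified clause bodies, so it is octagonal if $N$ and $\Sy$ are. Each test of a candidate is an LA sentence. What has to be proved is that the search succeeds. We begin with two examples.

\begin{example}[A Recursive Non-Horn Clause]
Let $Q_0\prec Q_1\prec P$, and consider
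\begin{gather*}
\neg Q_1(x,y)\lor P(x,y),\qquad \neg Q_0(x,y)\lor\neg P(x,y),\\
P(x,y)\lor P(x+1,y+1)\lor\neg P(x+1,y)\lor\neg P(x,y+1).
\end{gather*}
Resolution with the first two clauses replaces $\neg P$ by $\neg Q_1$ or $P$ by $\neg Q_0$. Add the finitely many clauses obtained in this way. Two instances of the third clause that clash on one atom also clash on a second. So every further resolvent on $P$ is a tautology or is subsumed, and (S1) holds at the guarded predicate $P$. Propositions~\ref{prop:ext} and~\ref{prop:guard} will show that a definable partial colouring of $\U^2$ that falsifies no instance of the third clause has a definable completion satisfying that clause.
\end{example}

\begin{example}[The Unchanged Calculus Fails]\label{ex:no}
Over any of the three universes, let
\[
E:\ x>0\,\|\,P(x)\lor P(2x),\qquad
T:\ x>0\,\|\,\neg P(2x)\lor\neg P(4x)\lor\neg P(8x).
\]
Let $N$ consist of $E$, $T$, and the clauses obtained by resolving one or two literals of $T$ with $E$. The predicate $P$ is guarded. A model makes $P(x)$ true iff $x>0$ and $\lfloor\log_2x\rfloor$ is even.

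In the order of~\cite{BLW}, only $E$ has a maximal positive literal. So each inference replaces some $\neg P(2^ix)$ by $P(2^{i\pm1}x)$. The conclusion is in $N$ unless all three literals of $T$ have been replaced. In that case it contains one literal from each of
\[
\{P(x),P(4x)\},\qquad\{P(2x),P(8x)\},\qquad\{P(4x),P(16x)\}.
\]
It is then properly subsumed by $E$, and hence redundant. Thus $N$ is saturated in the sense of~\cite{BLW}.

By quantifier elimination, membership in a definable subset of $\U$ is constant on the large multiples of some positive integer. Such a set violates $E$ or $T$. So $N$ has no symbolic model.

Every minimal model of $E$ satisfies $T$, since otherwise some atom $P(4x)$ could be removed. Hence the saturated set $\{E\}$ has a symbolic model, namely $P=\top$, but no minimal symbolic model.
\end{example}

Under (S2), the usual minimal counterexample argument~\cite{BG,BLW} applies.

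\begin{proposition}\label{prop:def}
If \textup{(S2)} holds at $P$, the production formula defines a solution of $\C_P$.
\end{proposition}
\begin{proof}
Otherwise, let $D$ be a minimal false instance in $\grd(N^{\preceq P})$. It belongs to $\grd(N_P)$. Since $P$ is definite, instances without a negative $P$-literal are true by construction. So $D=D'\lor\neg A$ for a true $P$-atom $A$, which was produced by an instance $C'\lor A$ with $C'$ false. Now $C'\lor D'$ is false, although it follows from instances smaller than $D$, which are true.
\end{proof}

\begin{proposition}\label{prop:ext}
If \textup{(S1)} holds at $P$, then $\C_P$ is extensible.
\end{proposition}
\begin{proof}
No nogood is empty, since every clause of $N_P$ has a $P$-literal. Let $\tau$ be consistent, and suppose that both extensions to a point $a\notin\dom\tau$ are inconsistent. The two nogoods come from instances $C\ni P(a)$ and $D\ni\neg P(a)$. Their resolvent $R$ has false lower literals, and $\tau$ falsifies its $P$-literals.

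Interpret $P$ by any total function extending $\tau$. Then $R$ is false. By (S1), some instance in $\grd(N^{\preceq P})$ whose $P$-literals all occur in $R$ is false too. As $\Sy\models N^{\prec P}$, it lies in $\grd(N_P)$. Its nogood is contained in $\tau$, a contradiction.
\end{proof}

It remains to find definable solutions of extensible systems. We start on the line. Call a system on $\Z$ \emph{elastic} if there is an integer $w\ge1$ with the following property. Whenever two consecutive points of a nogood differ by more than $w$, moving the part to the right of this gap further right, by any amount, gives a nogood again. A system whose nogoods have bounded diameter is elastic.

\begin{lemma}[Constant Solutions]\label{lem:line}
Every extensible, elastic, translation-invariant system on $\Z$ has a constant solution.
\end{lemma}

The lemma fails for three values, as the proper $3$-colourings of $\Z$ show. The proof stretches a solution that changes value as rarely as possible. A parity argument shows that repairing the result adds no changes.

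\begin{proof}
The solutions form a nonempty compact shift-invariant subset of $\{0,1\}^\Z$. Let $\rho$ be the minimum probability of the event $x(0)\ne x(1)$ over all invariant probability measures on this set. The minimum is attained by an ergodic measure. If $\rho=0$, almost every solution is constant. So suppose $\rho>0$.

By Birkhoff's ergodic theorem and Poincar\'e recurrence, there is a solution $x$ with two properties. The set $\{t\ge0:x(t)\ne x(t+1)\}$ has density $\rho$. Every finite subpattern of $x$ recurs in $x$ arbitrarily far to the right. Fix $m>kw$ and put
\[
y(t)=x(t-\lfloor t/m\rfloor),\qquad \tau=\{(t,y(t)) : y(t)=y(t+1)\}.
\]
Thus $y$ arises from $x$ by doubling symbols at regular intervals, and its changes have density $\rho(1-1/m)$.

\emph{The pattern $\tau$ is consistent.} For every $j\in\Z$ we have
\begin{align*}
y(t)&=x(t-j+1) &&\text{if } (j-1)m\le t\le jm-1,\\
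y(t+1)&=x(t-j+1) &&\text{if } jm-1\le t\le(j+1)m-2.
\end{align*}
So on $[(j-1)m,(j+1)m-2]$ the pattern $\tau$ is part of a translate of $x$. Every set of diameter less than $m$ lies in one of these intervals. Suppose that $\tau$ contains a nogood, and cut it at its gaps larger than $w$. Each piece has diameter at most $(k-1)w$, so it occurs in $x$ arbitrarily far to the right. Enlarging the gaps one after the other therefore yields a nogood contained in $x$, which is impossible.

\emph{Completing $\tau$ adds no changes.} Let $z\supseteq\tau$ be a solution. The domain of $\tau$ contains every $jm-1$. Let $s<t$ be consecutive points of it. In the $t-s$ steps from $s$ to $t$, the sequence $y$ changes at every step but the first, that is, $t-s-1$ times. The sequence $z$ agrees with $y$ at $s$ and at $t$. As there are only two values, its number of changes has the same parity. That number is at most $t-s$, and hence at most $t-s-1$.

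So the changes of $z$ have upper density at most $\rho(1-1/m)$. Take a weak limit point of the averages of the point masses at the first $T$ shifts of $z$, as $T\to\infty$. This is an invariant measure on the solutions, and it contradicts the minimality of $\rho$.
\end{proof}

Next we pass from $\Z$ to larger groups. Let $\C$ be an extensible system on $V$. A \emph{symmetry} is a permutation of $V$ that maps the set of nogoods onto itself. Call a group $\Delta$ of symmetries \emph{good} if every consistent $\Delta$-invariant pattern is contained in a $\Delta$-invariant solution. The trivial group is good. By compactness of $\{0,1\}^V$, a directed union of good groups is good.

Let $\sigma$ be a symmetry that normalizes $\Delta$, and let $\Delta'=\langle\Delta,\sigma\rangle$. Let $\tau$ be a consistent $\Delta'$-invariant pattern and $a\notin\dom\tau$. Suppose that the $\Delta$-orbits $O_i=\sigma^i\Delta a$, for $i\in\Z$, are distinct. A nogood of $\C[\tau,\Delta'a]$ that takes at most one value on each $O_i$ can be read as a pattern on $\Z$. These patterns form the \emph{line system} of $\tau$ and $a$.

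\begin{lemma}\label{lem:group}
Let $\Delta$ be good. Suppose that for every consistent $\Delta'$-invariant $\tau$ and every $a\notin\dom\tau$, either $\Delta'a=\Delta a$, or the $O_i$ are distinct and the line system is elastic. Then $\Delta'$ is good.
\end{lemma}
\begin{proof}
By Zorn's lemma, it suffices to extend $\tau$ consistently by a constant on $\Delta'a$. If $\Delta'a=\Delta a$, this is possible because $\Delta$ is good. Otherwise, lift a pattern on $\Z$ by giving all of $O_i$ its value at $i$. The pattern is consistent for the line system iff the union of its lift with $\tau$ is consistent for $\C$. This union is $\Delta$-invariant and $\Delta$ is good, so the line system is extensible. It is translation-invariant because $\sigma$ preserves $\C$ and $\tau$. Lemma~\ref{lem:line} gives the constant.
\end{proof}

We apply this to the realizations of a type. A system is \emph{linked} by a finite set $\Phi$ of rational affine maps if any two distinct points $a,a'$ of a nogood satisfy $a'=f(a)$ for some $f\in\Phi$.

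\begin{lemma}[Solutions Near a Type]\label{lem:type}
Let $\C$ be a definable extensible system on $V$. Assume that $\C$ is linked, or that $\U=\Z$ and $\C$ is octagonal. Then every type $p$ on $V$ contains a set on which some constant pattern is consistent.
\end{lemma}
\begin{proof}
Suppose not. By compactness, some elementary extension $M$ of $\U$ has nogoods $H_0$ and $H_1$, with constant values $0$ and $1$, all of whose points realize $p$.

\smallskip\noindent\emph{The linked case.}
Fix a point $a$ of $H_0$. Let $L$ be the ordered $\Q$-vector space spanned by $1,a_1,\dots,a_n$ in the divisible hull of $M$. Let $O$ be the set of realizations of $p$ in $M$ with coordinates in $L$. The points of $H_0$ lie in $O$. The points of $H_1$ are affine images of one realization of $p$. Replacing that realization by $a$ gives a nogood again, so we may assume that they lie in $O$ as well. Restrict the system to $O$. It is extensible, and each point is in finitely many nogoods. We obtain a contradiction by showing that it has a constant solution.

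For $a'\in O$, send $f(a)$ to $f(a')$ for every rational affine function $f$. Since $a$ and $a'$ have the same type, this is a well-defined, strictly increasing linear map $g\colon L\to L$ that fixes $1$. It is bijective because $L$ has finite dimension. It maps $O$ into $O$ and preserves the types of tuples from $O$, because these tuples are affine images of $a$. By surjectivity, $a=h(a')$ for a rational affine map $h$. Then $g^{-1}(a)=h(a)$ has the type of $h(a')=a$, and so lies in $O$. Thus these maps form a group $\Gamma$ of symmetries that acts freely and transitively on $O$. It suffices to show that $\Gamma$ is good.

Let $0=L_0\subset\dots\subset L_d=L$ be the convex subspaces of $L$, and let $L_i=0$ for $i<0$. The group $\Gamma$ preserves each of them. Put
\[
\Gamma_j=\{g\in\Gamma:(g-1)L_i\subseteq L_{i-j}\text{ for all }i\le d\},
\]
so that $\Gamma_0=\Gamma$ and $\Gamma_d$ is trivial. Each $L_i/L_{i-1}$ is Archimedean. By H\"older's theorem it embeds in $\R$, and its order automorphisms are multiplications by positive reals. So $\Gamma_1$ is the kernel of a homomorphism $\Gamma\to(\R_{>0})^d$. For $j\ge1$, the identity
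\[
gh-1=(g-1)+(h-1)+(g-1)(h-1)
\]
shows that $g\mapsto g-1$ induces a homomorphism from $\Gamma_j$ to the vector space $\bigoplus_i\operatorname{Hom}(L_i,L_{i-j}/L_{i-j-1})$. Its kernel is $\Gamma_{j+1}$. Hence every $\Gamma_j/\Gamma_{j+1}$ is torsion-free abelian.

It follows that $\Gamma_j$ is a directed union of groups, each reached from $\Gamma_{j+1}$ by finitely many steps $\Delta\triangleleft\Delta'$ with $\Delta'/\Delta\cong\Z$. In such a step the orbits $O_i$ are distinct, because the action is free. Every nogood that meets a given $\Delta'$-orbit is a $\Delta'$-translate of one of the finitely many nogoods through a chosen point of that orbit. So the nogoods of the line system have bounded diameter, and Lemma~\ref{lem:group} applies. By descending induction on $j$, the group $\Gamma$ is good.

\smallskip\noindent\emph{The octagonal case.}
After changing the signs of some coordinates, we may assume that $p$ makes all coordinates nonnegative. We may also take $M=\Q\times\Z$, ordered lexicographically. This is a model of Presburger arithmetic, with $\Z$ embedded as $\{0\}\times\Z$. Call $\{\gamma\}\times\Z$ the \emph{block} $\gamma$. To move $H_0$ and $H_1$ into this model, group their infinite coordinates by finite distance. Send the groups in order to the blocks $1,2,\dots$, keeping the distances within each group. This preserves all octagonal atoms, and so all octagonal formulas.

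The type $p$ amounts to the following data: the values of the finite coordinates, a division of the others into $r$ ordered groups, and the differences within each group. Restrict the system to the set $O$ of realizations of $p$ in $M$. A point of $O$ is given by its \emph{support}, a sequence of blocks $0<\gamma_1<\dots<\gamma_r$, and one integer position in each of them. For $\gamma>0$, let $\sigma_\gamma$ add $1$ to all coordinates in block $\gamma$. These maps are commuting symmetries.

We show by induction that finitely many of them generate a good group. Let $\Delta$ be such a group, and let $\sigma=\sigma_\gamma$ be a new generator. Take $\tau$ and $a$ as in Lemma~\ref{lem:group}. If $\gamma$ is not in the support of $a$, then $\Delta'a=\Delta a$. Otherwise the $O_i$ are distinct, and we check elasticity.

Choose an integer $c$ that exceeds, in absolute value, all constants in quantifier-free definitions of $\C$ and all finite differences prescribed by $p$. Put $w=(kn+2)(c+1)$. Let $H$ be a nogood on $O$ that induces a nogood of the line system with consecutive points $i$ and $i'>i+w$. There is $u$ such that, for all $j$, the block-$\gamma$ coordinates of the points of $O_j$ have positions in $[u+j,u+j+c]$. Since $H$ has at most $kn$ coordinates, there is an open interval of length greater than $c$ between $u+i+c$ and $u+i'$ that contains none of them.

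Add any integer $s>0$ to those coordinates of $H$ in block $\gamma$ that lie to the right of this interval. No atom in the definition of $\C$ changes its truth value, so the result is a nogood. Each point of $H$ has been fixed or moved by $\sigma^s$. So the new nogood still agrees with $\tau$ outside $\Delta'a$, and it induces the old pattern on $\Z$ with the gap enlarged by $s$. The line system is elastic, which completes the induction.

The group generated by all $\sigma_\gamma$ is therefore good. So some solution on $O$ depends only on supports. By Ramsey's theorem, there is an infinite set of positive integers such that the solution has one value $b$ on all points supported in that set. Rename the blocks of $H_b$ into this set, preserving their order. The result is a nogood contained in the solution, a contradiction.
\end{proof}

Constants chosen near different types may conflict. The next two propositions patch them together.

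\begin{proposition}\label{prop:oct}
Over $\Z$, every extensible octagonal system has an octagonal solution.
\end{proposition}
\begin{proof}
By the description in the last proof, there are only countably many types $p_1,p_2,\dots$ on $V$. We build consistent octagonal patterns $\emptyset=\tau_0\subseteq\tau_1\subseteq\cdots$ with $\dom\tau_i\in p_i$. If $\dom\tau_{i-1}\in p_i$, put $\tau_i=\tau_{i-1}$. Otherwise apply Lemma~\ref{lem:type} to $\C[\tau_{i-1},V\setminus\dom\tau_{i-1}]$ and $p_i$, and add the constant pattern it provides. The domains give an increasing open cover of the compact space of types. So one of them equals $V$.
\end{proof}

A system is \emph{guarded} by a finite set $\Phi$ of rational affine maps if every nogood has a point $a$ such that all its points have the form $f(a)$ with $f\in\Phi$. The residual system of a guarded predicate is guarded.

\begin{proposition}\label{prop:guard}
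Every definable, extensible, guarded system has a definable solution.
\end{proposition}
\begin{proof}
\emph{Linked systems.} We first prove the claim for systems linked by $\Phi$, by induction on $|\Phi|$. Write $f^{-1}(W)=\{a\in V:f(a)\in W\}$. Let $Z$ be the set of types $p$ such that $f^{-1}(W)\in p$ for all $W\in p$ and $f\in\Phi$. A type outside $Z$ contains a set $Y=W\setminus f^{-1}(W)$ for some $W$ and $f$. We have $f(Y)\cap Y=\emptyset$, and no type containing $Y$ is in $Z$. So $Z$ is closed.

By Lemma~\ref{lem:type} and compactness, $Z$ is covered by definable sets $W_1,\dots,W_s$ such that a constant $b_i$ is consistent on $W_i$. We may take them disjoint. The sets
\[
W_i'=W_i\cap\bigcap_{f\in\Phi}f^{-1}(W_i)
\]
still cover $Z$. Let $\tau$ have value $b_i$ on $W_i'$. A nogood with a point in $W_i'$ has all its points in $W_i$. Hence $\tau$ is consistent.

No type of $Z$ contains $V\setminus\dom\tau$. If $\Phi$ is empty, every type is in $Z$ and we are done. Otherwise, compactness splits $V\setminus\dom\tau$ into finitely many definable sets $Y$, each with $f(Y)\cap Y=\emptyset$ for some $f\in\Phi$. Extend $\tau$ over these sets one at a time. At each step $\C[\tau,Y]$ is linked by $\Phi\setminus\{f\}$, so the induction hypothesis applies.

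\emph{Guarded systems.} Now let $\C$ be guarded by $\Phi$. Let $\mathcal B$ be the least family of rational affine subspaces of $\R^n$ that contains $\R^n$, and contains $f(B)$ whenever $B\in\mathcal B$ and $f\in\Phi$ is not injective on $B$. Each such step lowers the dimension, so $\mathcal B$ is finite. Let $V_d$ be the set of points of $V$ that lie in a member of $\mathcal B$ of dimension at most $d$. Then $V_{-1}=\emptyset$ and $V_n=V$.

Let $\tau$ be a consistent definable pattern with domain $V_{d-1}$. It suffices to show that $\C[\tau,V_d\setminus V_{d-1}]$ is linked. A nogood $H$ that contributes to this system has all its points in $V_d$. So its guard $a$ lies in some $B\in\mathcal B$ of dimension at most $d$. Let $f(a)$ and $f'(a)$ be points of $H$ outside $V_{d-1}$. Then $f$ is injective on $B$, since otherwise $f(a)\in V_{d-1}$. Fix a rational affine map $h_{B,f}$ that inverts $f$ on $B$. The map $f'\circ h_{B,f}$ sends $f(a)$ to $f'(a)$, and there are finitely many maps of this form.
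\end{proof}

The Krom case needs no types. It uses a lexicographic order on definable sets, in the manner of~\cite{RS}.

\begin{proposition}\label{prop:krom}
Every definable extensible system with nogoods of size at most two has a definable solution.
\end{proposition}
\begin{proof}
We order the subsets of $\U^m$ that are definable with parameters, by induction on $m$. For $m=0$, the empty set is the smaller one. For $m>0$, compare $X$ and $Y$ by the first fibres $X_t,Y_t\subseteq\U^{m-1}$ that differ. Over $\Z$, ``first'' refers to the order $0,1,-1,2,-2,\dots$. Over $\Q$ and $\R$, the outcome of comparing $X_t$ with $Y_t$ is definable in $t$. It is thus constant on the pieces of a finite partition into points and intervals, and we use the leftmost piece on which the fibres differ.

This comparison extends inclusion, and within a definable family it is definable in the parameters. It is a linear order: for transitivity, consider the first place where the fibres of three sets are not all equal.

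For $\ell=(a,b)\in V\times\{0,1\}\subseteq\U^{n+1}$, write $\bar\ell=(a,1-b)$. Let $I(\ell)$ be the set of all $\ell'$ such that $\{\ell,\ell'\}$ is not a consistent pattern. This is a definable family. By extensibility, $\ell'\in I(\ell)$ iff no solution contains both. If $\ell$ belongs to a solution, then $\ell\in I(\bar\ell)\setminus I(\ell)$. So $I(\ell)\neq I(\bar\ell)$ for every $\ell$.

At each point, choose the pair $\ell$ with $I(\ell)<I(\bar\ell)$. This gives a definable total pattern. Suppose that it contains a nogood $\{\ell,\ell'\}$, possibly with $\ell=\ell'$. Every solution containing $\ell$ then contains $\bar\ell'$, so $I(\bar\ell')\subseteq I(\ell)$. Likewise $I(\bar\ell)\subseteq I(\ell')$. This gives the contradiction
\[
I(\ell)<I(\bar\ell)\le I(\ell')<I(\bar\ell')\le I(\ell).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $N$ be a finite set of constrained clauses, not necessarily Horn, that is saturated in the sense of Definition~\ref{def:sat}, and let $\square\notin N$. Assume that
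\begin{enumerate}
\item[\textup{(i)}] $\U=\Z$ and all constraints are octagonal, or
\item[\textup{(ii)}] $\U\in\{\Z,\Q,\R\}$ and every predicate at which \textup{(S2)} fails is guarded or Krom.
\end{enumerate}
Then the construction of Definition~\ref{def:constr} terminates with a symbolic model of $N$. In case \textup{(i)} the model is octagonal. If $N$ is Horn and satisfies \textup{(S2)} at every predicate, it is the least model.
\end{theorem}
\begin{proof}
Clauses without predicates hold because $\square\notin N$. Suppose that a symbolic model $\Sy$ of $N^{\prec P}$ has been built, octagonal in case (i). If (S2) holds at $P$, the production formula succeeds by Proposition~\ref{prop:def}. Otherwise $\C_P$ is extensible by Proposition~\ref{prop:ext}. In case (i), it has an octagonal solution by Proposition~\ref{prop:oct}. In case (ii), it has a definable solution by Proposition~\ref{prop:guard} or~\ref{prop:krom}. So the search ends with a model of $N^{\preceq P}$, and induction on $\prec$ gives a model of $N$.

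If $N$ is Horn and (S2) holds everywhere, only production formulas are used. Every true atom is then derived by a Horn clause from true atoms with smaller predicates. By induction it holds in every model.
\end{proof}

If we ask only for clause evaluation, the greatest predicate needs no restriction. In particular, the next statement applies to every finite saturated set with one predicate and without $\square$.

\begin{proposition}\label{prop:top}
Let $N$ be finite and saturated, with $\square\notin N$ and greatest predicate $P$. If $N^{\prec P}$ satisfies \textup{(i)} or \textup{(ii)}, then $N$ has a model in which the truth of constrained clauses is decidable.
\end{proposition}
\begin{proof}
Theorem~\ref{thm:main} gives a symbolic model $\Sy$ of $N^{\prec P}$. By Propositions~\ref{prop:def} and~\ref{prop:ext}, we may assume that $\C_P$ is extensible. Enumerate all constrained clauses $K_1,K_2,\dots$ over the predicates of $N$, and let $\tau_0=\emptyset$.

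At step $i$, ask whether $K_i$ has an instance whose lower literals are false in $\Sy$ and whose $P$-literals can all be made false consistently with $\tau_{i-1}$. This is an LA sentence, since $\tau_{i-1}$ is finite and has rational points. If it is true, find such an instance with values in $\U\cap\Q$, and add the pairs that falsify its $P$-literals to obtain $\tau_i$. Otherwise put $\tau_i=\tau_{i-1}$. Any solution containing $\bigcup_i\tau_i$ falsifies $K_i$ iff the answer at step $i$ was positive.
\end{proof}

The models of Theorem~\ref{thm:main} have the same representation as those of~\cite{BLW}. They therefore meet the four postulates of Ferm\"uller and Leitsch~\cite{FL} in the same sense. A representation denotes exactly one interpretation. Ground atoms and arbitrary formulas are evaluated by substituting the definitions and deciding an LA sentence. Equivalence of two representations is an LA sentence as well.

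\section{Conclusion}\label{sec:concl}

Under the saturation of Definition~\ref{def:sat}, symbolic model construction extends beyond Horn clauses. It covers arbitrary clauses with integer octagonal constraints, and guarded or Krom predicates with general linear constraints. Example~\ref{ex:no} shows that, for guarded clauses, neither the original calculus nor minimality of the model can be kept.

\paragraph{Future Work}
The main open question is whether every definable extensible system has a definable solution. A positive answer would remove hypotheses (i) and (ii). We also give no bound on the size of the formulas found by the search. Finally, we do not know whether (S1) can be relaxed to allow the full order-based redundancy criterion.

\end{document}
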